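\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sd}{\mathbb{S}^{d-1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bTheta}{{\boldsymbol\Theta}}
\newcommand{\bfeta}{{\boldsymbol\eta}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bT}{\mathbf T}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}

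\begin{document}

\title{When qualitative features in the random coefficients model can be detected at the parametric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With Gaussian or bounded regressors, the density in the random coefficients model can be estimated only at a logarithmic rate under finite smoothness. Existing tests for its increases and modes assume Cauchy regressors when the model has an intercept. We show that testing is far less sensitive to the design than estimation. For bounded coefficients and Gaussian regressors, an increase or a mode of fixed width is detectable once its slope is of order $n^{-1/2}$. This rate is attainable if and only if the tails of the regressors satisfy Levinson's log-log condition. Even for bounded regressors the rate is polynomial. These statements follow from one formula for the minimax detection boundary, which holds in every dimension, for all log-concave designs, and for bounded as well as unbounded coefficients. If the coefficients have tails $\exp(-|b|^p)$ and the regressors have tails $\exp(-|z|^q)$, the parametric rate holds exactly when $p>q+1$. The upper bounds are attained by a multiscale test that does not use the design distribution and keeps its level in finite samples for every design.
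\end{abstract}

\paragraph{Keywords:} detection boundary; logarithmic integral; mode detection; monotonicity; multiscale statistics; Radon transform; severely ill-posed problems.

\section{Introduction}

The random coefficients model with intercept describes i.i.d.\ observations $(\bX_i,Y_i)$, $\bX_i=(X_{i,2},\ldots,X_{i,d})$, $d\ge2$, by
\begin{equation}\label{model}
Y_i=\beta_{i,1}+\beta_{i,2}X_{i,2}+\ldots+\beta_{i,d}X_{i,d},\qquad i=1,\ldots,n.
\end{equation}
The vectors $\bbeta_i=(\beta_{i,1},\ldots,\beta_{i,d})$ are unobserved, independent of the regressors, and have an unknown density $f$. The shape of $f$ describes the heterogeneity of the population. Several modes, for instance, point to several groups of individuals. We ask how weak an increase or a mode of $f$ can be if it is still to be detected.

\citet{DEPS} proposed to test for such features, arguing that large features should be much easier to detect than $f$ is to estimate. For model \eqref{model} their theory requires Cauchy distributed regressors. With lighter tails some directions of projection are rarely observed, and with Gaussian or bounded regressors the inverse problem is severely ill-posed. Yet their test had good power in simulations with these designs, and the regressors in their consumer demand data are far from Cauchy. This leaves two questions. Which designs does the detection of large features require? And how much easier is it than estimation?

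We answer both. Let $\ve_n$ be the smallest slope at which a feature of a given small width $h$ can be detected reliably. Suppose first that the coefficients are bounded, and let $\overline F(z)=\inf_{\|\bu\|=1}\P(\langle\bu,\bX\rangle>z)$ be the lightest tail of the design. In a class of designs that contains all log-concave densities, $\ve_n\asymp n^{-1/2}$ if and only if
\begin{equation}\label{loglog}
\int^\infty\frac{\log\log(1/\overline F(z))}{z^2}\,dz<\infty .
\end{equation}
This integral is known from the log-log theorem of \citet{Lev}. The borderline thus lies near doubly exponential tails. Logistic and Gaussian regressors give the parametric rate, and Gumbel regressors just miss it. For bounded regressors, $\ve_n$ lies between $n^{-Ch}$ and $n^{-ch}$. In all these examples, the derivative of $f$ at a point cannot be estimated faster than a power of $1/\log n$.

These are special cases of Theorem \ref{thm.main}, which expresses the detection boundary through one integral of the tails of the regressors and the coefficients. The starting point is that the hypothesis ``$f$ does not increase on this ball'' can be tested with \emph{any} probability kernel supported in the ball. A suitable kernel has a Fourier transform that decays fast enough to offset the ill-posedness. Conversely, we show that every successful test yields such a kernel. Its existence is then limited by how fast the Fourier transform of a compactly supported measure can decay.

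Nonparametric estimation of $f$ goes back to \citet{BH}, \citet{BFH} and \citet{HKM}. For $d=2$ and polynomial tails, \citet{HM} found the optimal pointwise rate, which deteriorates as the tails get lighter. For bounded regressors, \citet{HH} and \citet{GG22} obtained logarithmic rates under finite smoothness. The polynomial rates of the latter paper require a supersmooth density. \citet{Esc} showed that distribution functions and quantiles of the coefficients are not regularly estimable, and \citet{GG21} used quasi-analytic classes for identification. Tests for local monotonicity of a density are due to \citet{DW} for direct data, and to \citet{Mei}, \citet{SMD} and \citet{EBD} for deconvolution. \citet{KWW} regularize tests for a prescribed linear functional in Gaussian inverse problems. We are not aware of an earlier polynomial detection rate for local features in \eqref{model} with log-concave regressors and finite smoothness, nor of a lower bound for features of fixed width.

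Section \ref{sec.inv} recalls the link with the Radon transform. Section \ref{sec.tests} contains the detection boundary and the test, and Section \ref{sec.ex} gives examples. The proofs are in the appendix.

{\it Notation:} Vectors are bold, $\be_1,\ldots,\be_d$ is the standard basis, and $\bb'=(b_2,\ldots,b_d)$. We write $B_h(\bt)$ for the closed ball of radius $h$ about $\bt$, $\sigma$ for the uniform distribution on $\sd$, and $L=\log n$. The Fourier transform is $\widehat g(\bfeta)=\int g(\bb)e^{-i\langle\bfeta,\bb\rangle}d\bb$. For radial $g$ it is regarded as a function of $r=\|\bfeta\|$. Finally, $\sinc z=\sin(z)/z$.

\section{The inverse problem with rarely observed directions}\label{sec.inv}

Put $\btheta(\bz)=(1,\bz)/\|(1,\bz)\|$, $\bTheta_i=\btheta(\bX_i)$ and $S_i=Y_i/\|(1,\bX_i)\|$, so that $S_i=\langle\bbeta_i,\bTheta_i\rangle$. Given $\bTheta_i=\btheta$, the density of $S_i$ is the Radon transform $Rf(s,\btheta)$, the integral of $f$ over the hyperplane $\langle\bb,\btheta\rangle=s$. Its Fourier transform in $s$ is $r\mapsto\widehat f(r\btheta)$.

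Let $\phi$ be a radial probability density supported in $B_h(\mathbf 0)$ such that $r^d\widehat\phi(r)$ is integrable, and let $f$ be continuously differentiable near $B_h(\bt)$. Integration by parts and Fourier inversion give, with $c_d=(2\pi)^{-d}\operatorname{Vol}(\sd)$,
\begin{equation}\label{inv}
\int\phi(\bb-\bt)\nabla f(\bb)\,d\bb=c_d\int_0^\infty r^d\,\widehat\phi(r)\,\bA_f(r,\bt)\,dr,
\end{equation}
where
\[
\bA_f(r,\bt)=\iint\btheta\,\sin\big(r\langle\bb-\bt,\btheta\rangle\big)f(\bb)\,d\bb\,\sigma(d\btheta).
\]

The average $\bA_f$ involves all directions, but directions with $\theta_1\le1/x$ arise only from regressors of size about $x$ or larger. The following heuristic guides the proofs. Suppose that $\bbeta$ is bounded and that regressors of size $x(\lambda)$ have probability $e^{-\lambda}$. If we discard all rarer directions, then at frequency $r$ we lose a strip of width $r/x(\lambda)$. Continuing $\widehat f$ analytically across this strip multiplies errors by $\exp(Cr/x(\lambda))$. Hence frequencies up to order $\lambda x(\lambda)$ are available if we accept a factor $e^\lambda$ in the variance. For Gaussian regressors, frequency $r$ costs $\exp(Cr^{2/3})$. This rules out polynomial rates of estimation, but a compactly supported $\phi$ can compensate for it in \eqref{inv}.

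\section{Optimal tests for qualitative features}\label{sec.tests}

\subsection{The testing problem}

\begin{assump}\label{as.f}
The density $f$ is continuously differentiable. For known $\gamma\in[0,1)$ and $M\ge1$, we have $(\E\|\bbeta\|^j)^{1/j}\le Mj^\gamma$ for all real $j\ge1$.
\end{assump}

The case $\gamma=0$ is that of compact support, as in \citet{DEPS}. The value $\gamma=1/p$ corresponds to tails $\exp(-\|\bb\|^p)$, so $\gamma=1/2$ covers Gaussian errors and Gaussian mixtures. Fix an integer $\nu\ge1$. Let $\mathcal F$ be the class of densities that satisfy Assumption \ref{as.f} and $\|f\|_{C^\nu}\le M$.

A feature is specified by a location $\|\bt\|\le1$, a width $h$ and directions $\bv_1,\ldots,\bv_J\in\sd$. With $B_j=B_h(\bt-2h\bv_j)$, we test
\begin{align*}
H_0:&\quad\text{for some $j$, }\ \partial_{\bv_j}f\le0\ \text{ on }B_j,\\
H_1(\ve):&\quad\text{for every $j$, }\ \partial_{\bv_j}f\ge\ve\ \text{ on }B_j.
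\end{align*}
For $J=1$ this is a test for an increase. If the directions are spread over the sphere, the alternative says that $f$ increases towards $\bt$ from all sides. This is the notion of a mode tested by \citet{DEPS}. Fix $\alpha\in(0,1/2)$. The \emph{detection boundary} $\ve_n$ is the infimum of all $\ve>0$ for which some test has level $\alpha$ on $H_0\cap\mathcal F$ and power at least $1-\alpha$ on $H_1(\ve)\cap\mathcal F$.

\subsection{Assumptions on the design}

Let $D\ge1$ and let $x:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $x(1)=1$ and $x(2\lambda)\le Dx(\lambda)$. In particular, $x$ grows at most polynomially.

\begin{assump}\label{as.X}
There is $\bz_0\in\R^{d-1}$ such that for every $\lambda\ge1$:
\begin{itemize}
\item[(i)] the law of $\bX$ dominates $D^{-1}e^{-\lambda}$ times Lebesgue measure on the ball of radius $x(\lambda)/D$ about $\bz_0$;
\item[(ii)] there is a unit vector $\bu=\bu(\lambda)$ with $\P(\langle\bu,\bX\rangle>Dx(\lambda))\le De^{-\lambda}$.
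\end{itemize}
\end{assump}

Thus $x(\lambda)$ measures how far $e^\lambda$ regressors reach in the direction in which they reach least. Our upper bounds use only (i), and our lower bounds use only (ii). No smoothness of the design is required.

\begin{lem}\label{lem.lc}
Every log-concave density on $\R^{d-1}$ satisfies Assumption \ref{as.X} for suitable $x$ and $D$.
\end{lem}

From now on, $c,C,h_0,n_0$ denote positive constants that depend only on $d,\gamma,M,\nu,\alpha,D$ and $\bz_0$. The values of $c$ and $C$ may change from line to line.

\subsection{The detection boundary}

For $1\le\lambda\le L$ and $h>0$ define
\[
m(\lambda)=\min\{\lambda x(\lambda),L\},\qquad N(\lambda)=\frac{\lambda x(\lambda)}{m(\lambda)^\gamma},
\]
\begin{equation}\label{Lambda}
\Lambda_n(h)=\min\Big\{\Lambda\in[1,L]:\ \int_\Lambda^{L}\frac{d\lambda}{N(\lambda)}\le h\Big\}.
\end{equation}
Both $m$ and $N$ are nondecreasing. As in Section \ref{sec.inv}, $N(\lambda)$ is the order of the highest frequency available at the cost of a factor $e^\lambda$ in the variance.

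\begin{thm}\label{thm.main}
Let Assumption \ref{as.X} hold and let $M\ge M_0(d,\gamma,\nu)$. Then, for all $n\ge n_0$, $0<h\le h_0$, $\|\bt\|\le1$ and $\bv_1,\ldots,\bv_J\in\sd$,
\[
c\,h^{\nu+1}\sqrt{\frac{\exp\Lambda_n(Ch)}{n}}\ \le\ \ve_n\ \le\ C\sqrt J\,h^{-d-1}\sqrt{\frac{\exp\Lambda_n(ch)}{n}}.
\]
\end{thm}

The lower bound holds even if the design distribution is known and the null hypothesis consists of one density that is flat near $\bt$. The test that attains the upper bound uses neither the design distribution nor the bound on $\|f\|_{C^\nu}$. The powers of $h$ and the constants inside $\Lambda_n$ are not matched. They do not affect the following criterion.

\begin{cor}\label{cor.root}
In the setting of Theorem \ref{thm.main}, fix a feature with $h\le h_0$. If
\begin{equation}\label{crit}
\int_1^\infty\frac{d\lambda}{(\lambda x(\lambda))^{1-\gamma}}<\infty,
\end{equation}
then $\ve_n\asymp n^{-1/2}$. Otherwise $\sqrt n\,\ve_n\to\infty$. For $\gamma=0$, condition \eqref{crit} is equivalent to \eqref{loglog}.
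\end{cor}

Over the same class, estimation is always logarithmically slow.

\begin{prop}\label{prop.est}
In the setting of Theorem \ref{thm.main}, let $\bv\in\sd$. For every estimator of $\partial_\bv f(\bt)$ there is $f\in\mathcal F$ under which its error is at least $c\,(L^{1-\gamma}x(L))^{-\nu}$ with probability at least $\alpha$.
\end{prop}

\subsection{Construction of the multiscale test}

We work conditionally on the design and include a worst-case bound on the bias in the critical value, in the spirit of \citet{Don} and \citet{AK}. As in \citet{HM}, weights computed from the design replace an estimate of its density.

Let $\mathcal P_k$ be the space of real homogeneous polynomials of degree $2k$, restricted to $\sd$. These spaces increase with $k$. Let $(w^{(k)}_1,\ldots,w^{(k)}_n)$ be the vector of smallest Euclidean norm such that
\begin{equation}\label{weights}
\sum_{i=1}^nw_i^{(k)}P(\bTheta_i)=\int P\,d\sigma\qquad\text{for all }P\in\mathcal P_k.
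\end{equation}
Denote its norm by $w_k$, with $w_k=\infty$ if there is no such vector. Let $\tau_j(y)=(-1)^{j-1}y^{2j-1}/(2j-1)!$ be the $j$th term of the sine series. For $1\le k\le K\le n$ with $w_K<\infty$, estimate $\bA_f(r,\bt)$ by
\[
\bA_{k,K}(r,\bt)=\sum_{j=1}^K\sum_{i=1}^nw_i^{(j\vee k)}\,\bTheta_i\,\tau_j\big(r(S_i-\langle\bt,\bTheta_i\rangle)\big).
\]
Put $r_*=4M(\log(2n/\alpha))^\gamma$, $M_j=2+\min\{M(4j)^\gamma,r_*\}$ and $\delta_j(r)=|\tau_j(rM_j)|$. The error of $\bA_{k,K}$ is controlled by the observable quantity
\[
\Delta_{k,K}(r)=w_k\big(1+\delta_{k+1}(r)\big)+\sum_{j=k+1}^Kw_j\delta_j(r)+\delta_{K+1}(r).
\]
Let $\Delta(r)=1\wedge\min_{k\le K}\Delta_{k,K}(r)$. If $\Delta(r)<1$, let $\bA(r,\bt)$ be the estimator for the first minimizing pair $(k,K)$. Otherwise set $\bA(r,\bt)=\mathbf 0$.

The kernel is also chosen from the design. Let $\Phi_h$ be the countable set of densities of $a_1\mathbf U_1+\ldots+a_l\mathbf U_l$, where $l\ge d+2$, the $\mathbf U_j$ are independent and uniform on the unit ball, the $a_j/h$ are positive rationals, and $\sum a_j\le h$. Such convolutions are the classical means of combining compact support with fast Fourier decay; see \citet{Ing} and \citet[Section 1.3]{Hor}. Define
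\[
W(\phi)=c_d\int_0^\infty r^d|\widehat\phi(r)|\Delta(r)\,dr.
\]
Let $\phi_h$ be the first element of $\Phi_h$, in a fixed enumeration, with $W(\phi_h)\le\inf_{\Phi_h}W+1/n$. The test statistic is
\[
\bT_{\bt,h}=c_d\int_0^\infty r^d\,\widehat\phi_h(r)\,\bA(r,\bt)\,dr .
\]
Let $\mathcal T$ be a countable set of pairs $(\bt,h)$ with $\|\bt\|\le2$ and $0<h\le1$. Give them positive weights $\pi_{\bt,h}$ with sum at most one. For $(\bt,h)\in\mathcal T$ and $\bv\in\sd$, we \emph{report an increase} on $B_h(\bt)$ in direction $\bv$ if
\[
\langle\bT_{\bt,h},\bv\rangle>\kappa_{\bt,h}:=W(\phi_h)\sqrt{2/(\alpha\pi_{\bt,h})}.
\]

\begin{thm}\label{thm.level}
Let Assumption \ref{as.f} hold. For every $n$ and conditionally on any design, the following holds with probability at least $1-\alpha$, simultaneously for all $(\bt,h)\in\mathcal T$ and $\bv\in\sd$.
\begin{itemize}
\item[(i)] If an increase is reported, then $\partial_\bv f>0$ somewhere in $B_h(\bt)$.
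\item[(ii)] If $\partial_\bv f>2\kappa_{\bt,h}$ on $B_h(\bt)$, then an increase is reported.
\end{itemize}
\end{thm}

\begin{thm}\label{thm.width}
Let Assumption \ref{as.X}(i) hold and let $n\ge n_0$. With probability at least $1-Cn^{-1/2}$,
\[
W(\phi_h)\le C\,h^{-d-1}\sqrt{\exp(\Lambda_n(ch))/n}\qquad\text{for all }h\in(0,1].
\]
\end{thm}

The upper bound of Theorem \ref{thm.main} follows. Run the procedure at level $\alpha/2$ on the balls $B_1,\ldots,B_J$ with weights $1/J$, and reject $H_0$ if all $J$ increases are reported.

The feature need not be specified in advance. Let $\mathcal T$ consist of all dyadic $h\le1$ and all $\bt\in hd^{-1/2}\mathbb Z^d$ with $\|\bt\|\le2$, and let $\pi_{\bt,h}=ch^{d+1}$. Every ball of radius $h\le1$ with centre in the unit ball contains a ball of this family with radius at least $h/4$. Searching over all locations, widths and directions therefore costs a factor $Ch^{-(d+1)/2}$ and a smaller constant inside $\Lambda_n$. In particular, the parametric rate is retained without a logarithmic loss.

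\section{Examples}\label{sec.ex}

Fix a feature of small width $h$ and let $n$ be large. For $x(\lambda)=\lambda$, $\sqrt\lambda$ and $1$, formula \eqref{Lambda} gives $\Lambda_n(h)$ as
\begin{align*}
&(h+L^{-1})^{-1},&&(h/2+L^{-1/2})^{-2},&&Le^{-h}&&\text{if }\gamma=0,\\
&\sqrt L\,(h+L^{-1/2})^{-1},&&L(1+h/2)^{-2},&&(\sqrt L-h/2)^2&&\text{if }\gamma=1/2.
\end{align*}
Table \ref{tab} shows the resulting boundaries. Its last two rows cover the Gaussian and uniform designs for which \citet{DEPS} had only numerical evidence.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
regressors&$x(\lambda)$&bounded $\bbeta$&sub-Gaussian $\bbeta$\\\hline
Laplace, logistic&$\lambda$&$n^{-1/2}e^{\mathfrak c/h}$&$n^{-1/2}e^{\mathfrak c\sqrt{\log n}/h}$\\
Gaussian&$\sqrt\lambda$&$n^{-1/2}e^{\mathfrak c/h^2}$&$n^{-\mathfrak ch}$\\
uniform, exponential&$1$&$n^{-\mathfrak ch}$&$e^{-\mathfrak ch\sqrt{\log n}}$
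\end{tabular}
\caption{\it The detection boundary $\ve_n$. Each $\mathfrak c$ lies between two positive constants that do not depend on $h$ or $n$.}\label{tab}
\end{table}

A design density proportional to $\exp(-\|\bz\|^q)$, $q>0$, has $x(\lambda)=\lambda^{1/q}$. With $\gamma=1/p$, condition \eqref{crit} becomes $p>q+1$. Cauchy and Student designs satisfy Assumption \ref{as.X}(i) with every power of $\lambda$, so they give the parametric rate for every $\gamma<1$.

For bounded coefficients, $x(\lambda)\to\infty$ implies $\Lambda_n(h)=o(L)$. Thus every log-concave design with full support has $\ve_n=n^{-1/2+o(1)}$, however thin its tails. A Gumbel regressor has $x(\lambda)=1+\log\lambda$, for which \eqref{crit} just fails. Here $\ve_n=n^{-1/2}\exp\{(\log n)^{1-\mathfrak ch}\}$.

These results concern rates. The critical values rest on Chebyshev's inequality and are conservative, and we have not studied the test numerically.

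\appendix

\section{Proof of Theorem \ref{thm.level}}

Markov's inequality with $j=\log(2n/\alpha)$ shows that $\Omega=\{\max_i\|\bbeta_i\|\le r_*\}$ has probability at least $1-\alpha/2$. Condition on $\Omega$ and on the design. Then the $\bbeta_i$ are i.i.d.\ with density $\tilde f=f\mathbf 1\{\|\cdot\|\le r_*\}/\P(\|\bbeta\|\le r_*)$. The weights, $\Delta$ and $\phi_h$ are now deterministic. Conditioning does not increase the moments of $\|\bbeta_i\|$. So for $\|\bt\|\le2$ the variable $\tau_j(r\|\bbeta_i-\bt\|)$ has $L^2$ norm at most $\delta_j(r)$.

Each component of $\btheta\mapsto\btheta\,\tau_j(r\langle\bb-\bt,\btheta\rangle)$ lies in $\mathcal P_j$. By \eqref{weights}, the mean of $\bA_{k,K}(r,\bt)$ equals $\bA_{\tilde f}(r,\bt)$ with the sine replaced by $\sum_{j\le K}\tau_j$. Since $|\sin y-\sum_{j\le K}\tau_j(y)|\le|\tau_{K+1}(y)|$, the bias has norm at most $\delta_{K+1}(r)$.

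The terms with $j\le k$ together have the form $\sum_iw_i^{(k)}\bTheta_iZ_i$, where the $Z_i$ are independent with $L^2$ norm at most $1+\delta_{k+1}(r)$. After centring, this sum has $L^2$ norm at most $w_k(1+\delta_{k+1}(r))$. Likewise, the term with index $j>k$ contributes at most $w_j\delta_j(r)$. As $\|\bA_{\tilde f}\|\le1$, we obtain
\[
\E\|\bA(r,\bt)-\bA_{\tilde f}(r,\bt)\|^2\le\Delta(r)^2 .
\]
All test balls lie in the interior of $B_{r_*}(\mathbf 0)$, so \eqref{inv} applies to $\tilde f$. By the inequalities of Minkowski and Chebyshev,
\[
\Big\|\bT_{\bt,h}-\int\phi_h(\bb-\bt)\nabla\tilde f(\bb)\,d\bb\Big\|\le\kappa_{\bt,h}
\]
fails with probability at most $\alpha\pi_{\bt,h}/2$. Sum over $\mathcal T$. On the test balls, $\tilde f$ is $f$ times a constant that is at least one. Both claims follow. \qed

\section{Proof of Theorem \ref{thm.width}}

\subsection{Polynomials and the design}

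Let $Q_k$ be the smallest constant with $\|P\|_\infty^2\le Q_k\,\E P(\bTheta)^2$ for all $P\in\mathcal P_k$.

\begin{lem}\label{lem.Q}
Under Assumption \ref{as.X}(i), $Q_k\le Ck^{d-1}\exp(\lambda+Ck/x(\lambda))$ for all $k,\lambda\ge1$.
\end{lem}

\begin{proof}
The map $\bz\mapsto\btheta(\bz)$ has Jacobian $\theta_1^d\le1$. So the law of $\bTheta$ dominates $D^{-1}e^{-\lambda}$ times surface measure on the image of the ball in Assumption \ref{as.X}(i). This image contains a spherical cap of angular radius $\vartheta\in[c,\pi/2)$ with $\pi/2-\vartheta\le C/x(\lambda)$. Indeed, if $x(\lambda)\ge2D(1+\|\bz_0\|)$, take the cap about $\be_1$ with $\tan\vartheta=x(\lambda)/(2D)$. Otherwise take a fixed small cap about $\btheta(\bz_0)$.

Let $\|P\|_\infty=1$, and let $\mu$ be the maximum of $|P|$ on the cap. Take a great circle through the centre of the cap and a global maximizer of $|P|$, parametrized by the angle $a$ from the centre. Then $P(a)^2+P(-a)^2$ is a polynomial of degree at most $4k$ in $\sin a$. It is bounded by $2\mu^2$ for $|\sin a|\le\sin\vartheta$. A polynomial of degree $l$ that is bounded by one on $[-1,1]$ is bounded by $(y+\sqrt{y^2-1})^l$ on $[-y,y]$ for $y\ge1$, by the extremal property of the Chebyshev polynomials. With $y=1/\sin\vartheta$ we get
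\[
1\le2\mu^2\cot(\vartheta/2)^{4k}\le2\mu^2\exp(Ck/x(\lambda)).
\]
By Bernstein's inequality for trigonometric polynomials, $P$ is $2k$-Lipschitz in geodesic distance. Hence $|P|\ge\mu/2$ on a subset of the cap of measure at least $c(\mu/k)^{d-1}$. Thus $\E P(\bTheta)^2\ge ce^{-\lambda}\mu^{d+1}k^{1-d}$, and the claim follows.
\end{proof}

Taking $\lambda=1$ gives $Q_k\le e^{Ck}$. Next apply the lemma at $\lambda'=\max\{1,\lambda/16\}$, and use $x(\lambda')\ge D^{-4}x(\lambda)$ and the polynomial growth of $x$. For a sufficiently small $c_1\in(0,1)$ this gives
\begin{equation}\label{Qk}
Q_{k_\lambda}\le Ce^{\lambda/4},\qquad k_\lambda:=\lceil c_1\lambda x(\lambda)\rceil,\quad\lambda\ge1.
\end{equation}
Put $K=k_L$, so that $K\le n$ for $n\ge n_0$. We compare empirical and population norms on $\mathcal P_K$, as in \citet{CDL}. Let $(P_l)$ be a basis of $\mathcal P_K$ that is orthonormal under the law of $\bTheta$. Then $\sum_lP_l^2\le Q_K$ pointwise. The expected squared Frobenius distance of its empirical Gram matrix from the identity is therefore at most $Q_K^2/n\le Cn^{-1/2}$. So with probability at least $1-Cn^{-1/2}$,
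\[
\Big(\int P\,d\sigma\Big)^2\le Q_k\,\E P(\bTheta)^2\le\frac{2Q_k}n\sum_{i=1}^nP(\bTheta_i)^2\qquad(P\in\mathcal P_k,\ k\le K).
\]
We work on this event. By the Riesz representation theorem, $w_k^2\le2Q_k/n$ for all $k\le K$.

\subsection{The error at a given frequency}

We claim that for some constant $c_2>0$,
\begin{equation}\label{Delta}
\Delta(r)\le Ce^{\lambda/2}n^{-1/2}\qquad\text{if }r\le c_2N(\lambda),\ 1\le\lambda\le L.
\end{equation}
The function $\bar N(y)=y/\min\{y,L\}^\gamma$ is nondecreasing, and $\bar N(k_\lambda)\ge c_1N(\lambda)$. Since $M_j\le C\min\{j,L\}^\gamma$, we have for $j>k_\lambda$ and $r\le c_2N(\lambda)$
\[
\delta_j(r)\le\Big(\frac{erM_j}{2j-1}\Big)^{2j-1}\le\Big(\frac{Cr}{\bar N(j)}\Big)^{2j-1}\le\Big(\frac{Cc_2}{c_1}\Big)^{2j-1}.
\]
Recall that $Q_j\le e^{Cj}$. For $c_2$ small, the right-hand side is thus at most $\min\{Q_j^{-1/2}e^{-j},e^{-j/c_1}\}$. As $K\ge c_1L$, it follows that $\Delta_{k_\lambda,K}(r)\le2w_{k_\lambda}+Cn^{-1/2}+n^{-1}$. Now \eqref{Qk} gives \eqref{Delta}.

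\subsection{Choice of the kernel}

The characteristic function of $\mathbf U_1$ is bounded in modulus by $\min\{1,C/r\}$. Let $\Lambda=\Lambda_n(ch)$. Take $d+2$ radii equal to $h/(4d+8)$, and one radius $C'/N(j)$ for each integer $j\in[\Lambda+1,L]$. Increase each radius, by a factor of at most two, to a rational multiple of $h$. The sum of the radii is at most
\[
\frac h2+2C'\int_\Lambda^L\frac{d\lambda}{N(\lambda)}\le h,
\]
provided that $c\le1/(4C')$. So they define a kernel $\phi\in\Phi_h$. Let $l(r)$ be the number of integers $j\in[\Lambda+1,L]$ with $c_2N(j)<r$. For $C'$ large, each of these contributes a factor of at most $e^{-1/2}$ to $|\widehat\phi(r)|$. Hence
\[
|\widehat\phi(r)|\le C(1+hr)^{-d-2}e^{-l(r)/2}.
\]
If some integer $j\in[\Lambda+1,L]$ has $c_2N(j)\ge r$, then the smallest one is at most $\Lambda+2+l(r)$, and \eqref{Delta} applies to it. Otherwise $l(r)\ge L-\Lambda-2$, and we use $\Delta(r)\le1=e^{L/2}n^{-1/2}$. In both cases
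\[
\Delta(r)\le Ce^{(\Lambda+l(r))/2}n^{-1/2}.
\]
Multiplying the last two displays and integrating against $r^d$ yields $W(\phi)\le Ch^{-d-1}e^{\Lambda/2}n^{-1/2}$. Since $W(\phi_h)\le W(\phi)+1/n$, the theorem follows. \qed

\section{Proof of the lower bound in Theorem \ref{thm.main}}\label{app.low}

Translating $\bbeta_i$ by $\bt$ shifts $S_i$ by the known amount $\langle\bt,\bTheta_i\rangle$. After increasing $M_0$ by one, we may therefore take $\bt=\mathbf 0$. We assume $h_0\le1/3$ and $L\ge2$. If $\gamma>0$, we write $p=1/\gamma$.

\subsection{From a test to a kernel}

Fix a smooth radial density $f_0$ that is a positive constant on the ball of radius $2\sqrt d+1$. If $\gamma=0$, let it have compact support. If $\gamma>0$, let it be positive, and proportional to $\exp(-\|\bb\|^p)$ outside a compact set. Integrating over a unit disc in the hyperplane shows that
\begin{equation}\label{Rf0}
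Rf_0(s,\btheta)\ge\begin{cases}c\,\mathbf 1\{|s|\le2\sqrt d\},&\gamma=0,\\ c\exp(-2^p|s|^p),&\gamma>0.\end{cases}
\end{equation}
Let $\mathcal G$ be the convex symmetric set of real functions $g\in C^\nu(\R^d)$ with
\[
|g|\le f_0/4,\qquad\|g\|_{C^\nu}\le1,\qquad I(g):=\E\int\frac{|Rg(s,\bTheta)|^2}{Rf_0(s,\bTheta)}\,ds\le\frac{c_\alpha}n.
\]
For $g\in\mathcal G$, the function $f_g=(1-\int g)f_0+g$ is a density between $f_0/2$ and $3f_0/2$. It belongs to $\mathcal F$ if $M_0$ is large, and $\nabla f_g=\nabla g$ on the unit ball. The $\chi^2$ divergence of one observation under $f_g$ from one under $f_0$ is $I(g)-(\int g)^2\le c_\alpha/n$. For the whole sample it is at most $e^{c_\alpha}-1$. Choose $c_\alpha$ so small that the total variation distance is then below $1-2\alpha$.

Fix $\ve>\ve_n$ and let $\mathcal D=\bigcup_jB_j\times\{\bv_j\}$. Since $f_0\in H_0$, no $f_g$ lies in $H_1(\ve)$. Thus the functions $(\bb,\bv)\mapsto\partial_\bv g(\bb)$, $g\in\mathcal G$, form a convex symmetric subset of $C(\mathcal D)$ that misses the open convex set $\{u:\min u>\ve\}$. The Hahn--Banach theorem gives a nonzero separating functional. It is bounded below on the second set and is therefore positive. After normalization it is a probability measure $\mu$ on $\mathcal D$ with
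\begin{equation}\label{dual}
\Big|\int\partial_\bv g(\bb)\,d\mu(\bb,\bv)\Big|\le\ve\qquad\text{for all }g\in\mathcal G.
\end{equation}

Put $P_0(\bb)=-\|\bb\|^2$. On $\mathcal D$ we have
\begin{equation}\label{P0}
\|\bb\|\le3h,\qquad2h\le\partial_\bv P_0(\bb)\le6h.
\end{equation}
Let $\chi$ be a fixed smooth function that equals one on the unit ball and vanishes outside $B_2(\mathbf 0)$. Then $cn^{-1/2}P_0\chi\in\mathcal G$, and \eqref{dual} gives
\begin{equation}\label{trivial}
\ve\ge chn^{-1/2}.
\end{equation}

\subsection{Nearly invisible waves}

If $\gamma=0$, let $V_1=[1,L]$ and $V_2=\emptyset$. If $\gamma>0$, let $V_1=(L/2,L]$ and $V_2=[1,L/2]$. Put $y(\lambda)=\lambda/m(\lambda)^\gamma=N(\lambda)/x(\lambda)$.

\begin{lem}\label{lem.wave}
Let Assumption \ref{as.X}(ii) hold. There are constants $C_1,C_2\ge1$ and $c_3>0$, and smooth functions $\chi_1,\chi_2:B_1(\mathbf 0)\to\mathbb C$ with $\chi_k(\mathbf 0)=1$, none depending on $n$, with the following property. For each $\lambda\in V_k$, $k=1,2$, there is $\be=\be(\lambda)\in\{\pm\be_2,\ldots,\pm\be_d\}$ such that, whenever
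\begin{equation}\label{range}
C_1y(\lambda)\le\xi\le2C_1y(\lambda),\qquad\omega\ge C_2N(\lambda),
\end{equation}
and $P$ is a polynomial of degree at most two with coefficients in $[-1,1]$, the function
\[
P(\bb)\,\chi_k(\bb)\exp\big(i\xi b_1+i\omega\langle\be,\bb\rangle\big),\qquad\|\bb\|\le1,
\]
has an extension $G$ to $\R^d$ for which the real and imaginary parts of $c_3e^{(\lambda-L)/2}\omega^{-\nu}G$ belong to $\mathcal G$.
\end{lem}

\begin{proof}
Write $m=m(\lambda)$ and $y=y(\lambda)$. Note that $\lambda\le m\le L$ and $N(\lambda)\ge m^{1-\gamma}$. We choose $C_1$ large and then $C_2$ large.

\emph{Step 1: cutoffs.} Let $\rho\ge1$ and let $a_j>0$ be finitely many radii with $\sum a_j\le\rho/4$. Convolve the indicator of $[-3\rho/2,3\rho/2]$ with a fixed smooth density on $[-1/4,1/4]$ and with the uniform densities on the intervals $[-a_j,a_j]$. The result $\zeta$ equals one on $[-\rho,\rho]$, vanishes outside $[-2\rho,2\rho]$, and has $\|\zeta\|_{C^\nu}\le C$. Moreover,
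\begin{equation}\label{zeta}
|\widehat\zeta^{(l)}(\eta)|\le C\rho^3(1+|\eta|)^{-2}\exp\big(-\#\{j:a_j|\eta|\ge e\}\big),\qquad l=0,1,2.
\end{equation}
This follows from Leibniz's rule, because the $l$th derivative of $\sinc(a_j\eta)$ is bounded by $a_j^l$ and at most two such factors are differentiated.

If $\gamma=0$, let $\psi=\zeta$ with $\rho=1$ and $\lceil2\lambda\rceil$ equal radii of sum $1/4$. If $\gamma>0$, we use that the Gelfand--Shilov space $S_\gamma^{1-\gamma}$ is nontrivial \citep[Chapter IV]{GS}. That is, there are a smooth $\psi\not\equiv0$ and $a,a'>0$ such that for every $l$,
\[
|\psi^{(l)}(b)|\le C_le^{-a|b|^p},\qquad|\widehat\psi^{(l)}(\eta)|\le C_le^{-a'|\eta|^{1/(1-\gamma)}}.
\]
After translation, dilation and multiplication by a constant, $\psi(0)=1$ and $a=2(4d)^p$. For every $\gamma$ and $l\le2$ we then have
\begin{equation}\label{psi}
(1+|\eta|)^2|\widehat\psi^{(l)}(\eta)|\le\begin{cases}C&\text{for all }\eta,\\ Ce^{-2\lambda}&\text{if }|\eta|\ge C\lambda^{1-\gamma},\\ Ce^{-3m}&\text{if }\gamma>0\text{ and }|\eta|\ge Cm^{1-\gamma}.\end{cases}
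\end{equation}

For $\lambda\in V_1$, put $\psi_1=\psi$, $\rho=1$ and $\Gamma(\btheta)=0$. For $\lambda\in V_2$, put $\rho=\max\{1,m^\gamma/32\}$ and $\Gamma(\btheta)=m\theta_1^p$, and let $\psi_1=\zeta$ with two families of radii. The first consists of $\lceil2\lambda\rceil$ equal radii of sum $\rho/8$. The second is
\[
a_j=(1-\gamma)\rho\,m^{\gamma-1}j^{-\gamma}/8,\qquad1\le j\le m,
\]
and has sum at most $\rho/8$. In both cases define
\[
G(\bb)=P(\bb)\,\psi_1(b_1)\psi(b_2)\cdots\psi(b_d)\exp\big(i\xi b_1+i\omega\langle\be,\bb\rangle\big).
\]
On the unit ball this has the required form, with $\chi_1=\prod_{j\ge1}\psi(b_j)$ and $\chi_2=\prod_{j\ge2}\psi(b_j)$. For $\gamma=0$ both are identically one there.

\emph{Step 2: the Radon transform of $G$ is small in most directions.} Let $\bu=\bu(3\lambda)$ and $\bar x=Dx(3\lambda)$, so that $x(\lambda)\le\bar x\le D^3x(\lambda)$. Choose $\be$ with $\langle\bu,\be'\rangle\ge d^{-1/2}$. Call $\btheta=\btheta(\bz)$ \emph{typical} if $\langle\bu,\bz\rangle\le\bar x$. Then $\bTheta$ is atypical with probability at most $De^{-3\lambda}$. We claim that
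\begin{equation}\label{sup}
\sup_s|RG(s,\btheta)|\le\begin{cases}C\rho^3e^{-2\lambda-\Gamma(\btheta)}&\text{for typical }\btheta,\\ C\rho^3&\text{for all }\btheta.\end{cases}
\end{equation}
The left-hand side is at most $\int|\widehat G(r\btheta)|\,dr$. Put $\bfeta=r\btheta-\xi\be_1-\omega\be$. Then $\widehat G(r\btheta)$ is a linear combination of products of $\widehat\psi_1(\eta_1),\widehat\psi(\eta_2),\ldots,\widehat\psi(\eta_d)$ and their derivatives of order at most two. It is bounded by $C\rho^3\prod_j(1+|\eta_j|)^{-2}$. The integral of this bound over $r$ is at most $C\rho^3$, since some $|\theta_j|\ge d^{-1/2}$. It remains to gain the factor $Ce^{-2\lambda-\Gamma(\btheta)}$ for typical $\btheta$ and every $r$. Let $\omega_0=\omega/(2\sqrt d)$.

If $\|\bfeta'\|\ge\omega_0$, then $|\eta_j|\ge C_2m^{1-\gamma}/(2d)$ for some $j\ge2$. The gain follows from \eqref{psi}, because $2\lambda+\Gamma\le3m$.

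If $\|\bfeta'\|<\omega_0$, then $r\theta_1\langle\bu,\bz\rangle=\langle\bu,r\btheta'\rangle\ge\omega_0$, and so $|r|\ge\omega_0$. For $r>0$ we get $r\theta_1\ge\omega_0/\bar x\ge4C_1y\ge2\xi$, once $C_2\ge8\sqrt dD^3C_1$. Hence $\eta_1\ge r\theta_1/2$. For $r<0$ we have $|\eta_1|=|r|\theta_1+\xi$. In either case
\[
|\eta_1|\ge\max\{C_1y,\ \omega_0\theta_1/2\}.
\]
On $V_1$ we have $y\ge\lambda^{1-\gamma}/2$, and \eqref{psi} gives the gain. On $V_2$ we use \eqref{zeta}. The radii of the first family are at least $c/y$. Those of the second family with $j\le m\theta_1^p$ are at least $cm^{\gamma-1}/\theta_1$, while $\omega_0\ge C_2m^{1-\gamma}/(2\sqrt d)$. So at least $2\lambda+\Gamma(\btheta)-1$ radii satisfy $a_j|\eta_1|\ge e$. This proves \eqref{sup}.

\emph{Step 3: the information in $G$.} We have
\begin{equation}\label{L1}
\int\frac{|RG(s,\btheta)|}{Rf_0(s,\btheta)}\,ds\le\int\frac{|G(\bb)|}{Rf_0(\langle\bb,\btheta\rangle,\btheta)}\,d\bb\le C\rho^3e^{\Gamma(\btheta)}.
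\end{equation}
On $V_1$ this follows from \eqref{Rf0}, since $G$ is supported in $[-2,2]^d$ if $\gamma=0$, and $|G(\bb)|\le C(1+\|\bb\|^2)\exp(-2\cdot4^p\|\bb\|^p)$ if $\gamma>0$. On $V_2$ it follows from \eqref{Rf0} and the two bounds
\begin{align}
|G(\bb)|&\le C\rho^2\mathbf 1\{|b_1|\le2\rho\}(1+\|\bb'\|^2)\exp(-2\cdot4^p\|\bb'\|^p),\label{Gsize}\\
2^p|\langle\bb,\btheta\rangle|^p&\le(8\rho\theta_1)^p+4^p\|\bb'\|^p\le C+\Gamma(\btheta)+4^p\|\bb'\|^p\quad\text{for }|b_1|\le2\rho.\notag
\end{align}
An atypical $\btheta$ has $\theta_1\le1/x(\lambda)$, and hence $\Gamma(\btheta)\le m/x(\lambda)\le\lambda$. Multiply \eqref{sup} by \eqref{L1} and take expectations. This gives
\[
I(G)\le C\rho^6\big(e^{-2\lambda}+De^{-3\lambda}e^\lambda\big)\le Ce^{-\lambda},
\]
because $\rho\le\lambda x(\lambda)$ grows at most polynomially in $\lambda$. Thus $I(e^{(\lambda-L)/2}G)\le C/n$.

\emph{Step 4: size and smoothness.} Since $\xi\le\omega$ and $\omega\ge1$, we have $\|G\|_{C^\nu}\le C\rho^2\omega^\nu$. On $V_1$, $\rho=1$ and $|G|\le Cf_0$. On $V_2$, \eqref{Gsize} and $f_0\ge c\exp(-\|\bb\|^p)$ give
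\[
|G|/f_0\le C\rho^2\exp((4\rho)^p)\le CL^2e^{L/8},
\]
while $e^{(\lambda-L)/2}\le e^{-L/4}$ and $\rho\le L$. So for small $c_3$, all three conditions in the definition of $\mathcal G$ hold.
\end{proof}

\subsection{The logarithmic integral}

We need a quantitative form of the classical fact that a bounded function of exponential type cannot be too small on the real line; see \citet[Chapter III]{Koo}.

\begin{lem}\label{lem.log}
Let $F$ be entire with $|F(z)|\le e^{a|\Im z|}$, and put $\ell=-\log|F|\in[0,\infty]$ on $\R$. Then, for every $y>0$,
\[
\int_y^\infty\frac{\ell(u)}{u^2}\,du\le4\pi a+\frac{2\pi^2\ell(0)}y.
\]
\end{lem}

\begin{proof}
The functions $F(z)e^{\pm iaz}$ are bounded by one in the upper and lower half-plane, respectively. The log-modulus of a bounded analytic function is at most the Poisson integral of its boundary values. So for nonreal $z$ with $|z|=y$,
\[
\log|F(z)|\le a|\Im z|-\frac{|\Im z|}\pi\int\frac{\ell(u)}{|u-z|^2}\,du\le|\Im z|\Big(a-\frac1{4\pi}\int_y^\infty\frac{\ell(u)}{u^2}\,du\Big).
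\]
Average over the circle. The mean of $|\Im z|$ is $2y/\pi$, and the mean of $\log|F|$ is at least $-\ell(0)$.
\end{proof}

For $k\in\{1,2\}$ and $\be\in\{\pm\be_2,\ldots,\pm\be_d\}$, define the entire function
\[
H_{k,\be}(\xi,\omega)=\int\partial_\bv\Big[P_0(\bb)\chi_k(\bb)e^{i\xi b_1+i\omega\langle\be,\bb\rangle}\Big]\,d\mu(\bb,\bv),\qquad(\xi,\omega)\in\mathbb C^2.
\]
By \eqref{P0}, $|H_{k,\be}(0,0)|\ge2h-Ch^2\ge h$ for $h\le h_0$, and
\[
|H_{k,\be}(\xi,\omega)|\le C_3h(1+h|\xi|)(1+h|\omega|)e^{3h(|\Im\xi|+|\Im\omega|)}.
\]
Put $F_{k,\be}=H_{k,\be}\sinc(h\xi)\sinc(h\omega)/(4C_3h)$ and $\ell_{k,\be}=-\log|F_{k,\be}|$. As $|\sinc z|\le2e^{|\Im z|}/(1+|z|)$,
\[
|F_{k,\be}(\xi,\omega)|\le e^{4h(|\Im\xi|+|\Im\omega|)},\qquad\ell_{k,\be}(0,0)\le\log(4C_3).
\]
For $\omega>0$ let
\[
\Psi(\omega)=2\nu\log_+(h\omega)+8\pi^2\sum_{k,\be}\ell_{k,\be}(0,\omega)\ \ge0.
\]
Lemma \ref{lem.log}, applied in the variable $\omega$ with $y=1/h$, gives
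\begin{equation}\label{budget}
\int_{1/h}^\infty\frac{\Psi(\omega)}{\omega^2}\,d\omega\le C_4h.
\end{equation}

Define $\Lambda$ by
\begin{equation}\label{defL}
\ve=c_4h^{\nu+1}e^{(\Lambda-L)/2},
\end{equation}
with a small constant $c_4$. By \eqref{trivial}, $\Lambda\ge1$. We show that
\begin{equation}\label{goal}
\Lambda_n(Ch)\le\Lambda+2C_4.
\end{equation}
Inserting this into \eqref{defL} and letting $\ve\downarrow\ve_n$ proves the lower bound. Since $\Lambda_n\le L$, we may assume $\Lambda+2C_4<L$.

Let $\lambda\in V_k$ and $\be=\be(\lambda)$, and let $(\xi,\omega)$ satisfy \eqref{range}. Lemma \ref{lem.wave} and \eqref{dual} give $|H_{k,\be}(\xi,\omega)|\le2\ve c_3^{-1}e^{(L-\lambda)/2}\omega^\nu$. For small $c_4$ this implies
\[
\ell_{k,\be}(\xi,\omega)\ge(\lambda-\Lambda)/2-\nu\log_+(h\omega).
\]
Now apply Lemma \ref{lem.log} in the variable $\xi$, with $y=C_1y(\lambda)$, and keep only the part of the integral over $[y,2y]$. With $C_5=64\pi C_1$ we obtain
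\begin{equation}\label{key}
\lambda-\Lambda\le\Psi(\omega)+C_5h\,y(\lambda)\qquad\text{for all }\lambda\in[1,L],\ \omega\ge C_2N(\lambda).
\end{equation}
Split $(\Lambda+2C_4,L]$ into the set $U_1$ where $\lambda-\Lambda\le2C_5hy(\lambda)$ and its complement $U_2$.

Take $h_0\le1/(4C_5)$. As $y(\lambda)\le\lambda$, every $\lambda\in U_1$ is at most $2\Lambda$. Hence $y(\lambda)\le2\Lambda/m(\Lambda)^\gamma\le2N(\Lambda)$ on $U_1$. So $U_1$ has measure at most $4C_5hN(\Lambda)$, and
\[
\int_{U_1}\frac{d\lambda}{N(\lambda)}\le4C_5h.
\]
For $\lambda\in U_2$, \eqref{key} gives $\lambda-\Lambda\le2\Psi(\omega)$ for all $\omega\ge C_2N(\lambda)$. This forces $C_2N(\lambda)>1/h$, since otherwise \eqref{budget} would imply $\lambda-\Lambda\le2C_4$. For fixed $\omega$, the set of $\lambda\in U_2$ with $C_2N(\lambda)\le\omega$ has measure at most $2\Psi(\omega)$. By Fubini's theorem and \eqref{budget},
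\[
\int_{U_2}\frac{d\lambda}{C_2N(\lambda)}=\int_{U_2}\int_{C_2N(\lambda)}^\infty\frac{d\omega}{\omega^2}\,d\lambda\le\int_{1/h}^\infty\frac{2\Psi(\omega)}{\omega^2}\,d\omega\le2C_4h.
\]
Together, $\int_{\Lambda+2C_4}^Ld\lambda/N(\lambda)\le Ch$. This is \eqref{goal}. \qed

\section{Proofs of Lemma \ref{lem.lc}, Corollary \ref{cor.root} and Proposition \ref{prop.est}}

\begin{proof}[Proof of Lemma \ref{lem.lc}]
Write the density as $e^{-V}$ with $V$ convex, and take $\bz_0$ in the interior of its support. Let $r(\lambda)$ be the distance from $\bz_0$ to the complement of the convex set $K_\lambda=\{V\le V(\bz_0)+\lambda\}$. On $(0,\infty)$ the function $r$ is positive, finite, nondecreasing and, by convexity of $V$, concave. Hence $x(\lambda)=r(\lambda)/r(1)$ is continuous with $x(2\lambda)\le2x(\lambda)$, and (i) holds for large $D$. A supporting hyperplane at a nearest boundary point shows that $K_{2\lambda}\subset\{\bz:\langle\bu,\bz-\bz_0\rangle\le r(2\lambda)\}$ for some unit vector $\bu$. Also
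\[
\P(\bX\notin K_{2\lambda})\le e^{-\lambda-V(\bz_0)/2}\int e^{-V/2}.
\]
The integral is finite because log-concave densities decay exponentially. This gives (ii) for large $D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.root}]
As $n\to\infty$, the function $\mathbf 1\{\lambda\le L\}/N(\lambda)$ increases to $(\lambda x(\lambda))^{\gamma-1}$. If \eqref{crit} holds, then $\Lambda_n(h)$ is therefore bounded in $n$ for every $h>0$. If it fails, monotone convergence gives $\Lambda_n(h)\to\infty$ for every $h>0$. Both assertions on $\ve_n$ now follow from Theorem \ref{thm.main}.

Let $\gamma=0$. If $x$ is bounded, then $\overline F$ vanishes eventually, and both \eqref{loglog} and \eqref{crit} fail. Otherwise put $x^{-1}(z)=\sup\{\lambda:x(\lambda)\le z\}$. Fubini's theorem gives
\[
\int_1^\infty\frac{d\lambda}{\lambda x(\lambda)}=\int_1^\infty\frac{\log x^{-1}(z)}{z^2}\,dz.
\]
For large $z$, parts (ii) and (i) of Assumption \ref{as.X} give, respectively, the two inequalities
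\[
x^{-1}(z/D)-\log D\le\log(1/\overline F(z))\le x^{-1}(2Dz).
\]
So \eqref{loglog} and \eqref{crit} are equivalent.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.est}]
As in Appendix \ref{app.low}, let $\bt=\mathbf 0$. Apply Lemma \ref{lem.wave} with $P(\bb)=\langle\bb,\bv\rangle$, $\lambda=L$, $\xi=C_1y(L)$ and $\omega=C_2N(L)=C_2L^{1-\gamma}x(L)$. Then $\partial_\bv G(\mathbf 0)=1$, so there is $g\in\mathcal G$ with $\partial_\bv f_g(\mathbf 0)-\partial_\bv f_0(\mathbf 0)=c_3\omega^{-\nu}$. The laws of the sample under $f_g$ and $f_0$ have total variation distance below $1-2\alpha$. Under one of them, any estimator errs by at least $c_3\omega^{-\nu}/2$ with probability at least $\alpha$.
\end{proof}

\end{document}
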